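# Maximizing Stochastic Monotone Submodular Functions under Negative Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a stochastic monotone submodular function under a matroid constraint, the adaptivity gap is $e/(e-1)$ when outcomes are independent and is unbounded under arbitrary dependence. We determine the gap when successes are negatively dependent in the supermodular order. With equal success probabilities and a cardinality constraint, it is exactly $1/(1-e^{-1/e})\approx3.249$, and exactly $e$ for additive objectives. We also find the exact gap when the success probabilities differ by a given factor, and when successes are sampled without replacement. A polynomial-time non-adaptive policy that ignores the dependence matches each of these bounds up to an arbitrarily small error.

## 1. Introduction

A decision maker who places sensors, funds projects or distributes coupons faces diminishing returns, and does not know which choices will succeed. Asadpour and Nazerzadeh (2016) model this by a monotone submodular function of random variables whose values are revealed when they are picked. They compare adaptive policies, which use earlier outcomes, with non-adaptive policies, which commit to a set. For independent variables and a matroid constraint, the worst ratio between the two optimal values, called the *adaptivity gap*, is $e/(e-1)$. They also show that the gap is unbounded if one variable may announce the location of a prize.

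Much of the dependence in these applications comes from competition. A lot of sensors contains a fixed number of working units, rival projects pursue the same contract, and customers draw on limited stock. In each case one success makes others less likely.

Such *negative* dependence is often harmless, as in Chernoff bounds and randomized rounding, and it can only help a non-adaptive policy. However, it also turns every failure into good news about the remaining elements, which only an adaptive policy can use. We ask how much this information can be worth.

### Setting

Each element succeeds or fails, and a successful element has an independent random magnitude. The elements are divided into independent *blocks*, within which successes are negatively dependent. The constraint is a matroid that treats the elements of each block alike. This includes a cardinality constraint with a single block containing all elements. It also includes the independent model with an arbitrary matroid.

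Let $R\ge1$ bound the ratio of any two success probabilities in the same block. Define
$$\sigma=\frac{\ln R}{R-1},\qquad \Gamma(R)=\frac{e^\sigma}{\sigma},$$
with $\sigma=1$ when $R=1$. Thus $\Gamma(1)=e$, and $\Gamma(R)\sim R/\ln R$ as $R\to\infty$.

### Contributions

Table 1 lists our results. Every entry is exact.

**Table 1. Adaptivity gaps**

| Successes within a block | Additive objective | Submodular objective |
|---|---|---|
| Independent (Asadpour and Nazerzadeh) | $1$ | $e/(e-1)\approx1.582$ |
| Sampled without replacement (Theorem 3) | $2$ | $1/(1-e^{-1/2})\approx2.541$ |
| Negatively dependent, $R=1$ (Theorem 1) | $e$ | $1/(1-e^{-1/e})\approx3.249$ |
| Negatively dependent, any $R$ (Theorem 1) | $\Gamma(R)$ | $1/(1-e^{-1/\Gamma(R)})$ |

The upper bound in Theorem 1 rests on an entropy inequality. When $R=1$, it says that no search finds successes at more than $e$ times their prior rate. For the lower bound, we hide a path rich in successes in a binary tree. We then correct the resulting distribution so that it is exactly negatively dependent.

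Theorem 2 gives the polynomial-time policy. It needs only the marginal distributions, so knowing the joint distribution would not improve the worst-case guarantee.

### Related Work

For independent outcomes, Gupta et al. (2017) proved a constant gap under prefix-closed constraints, and Bradac et al. (2019) showed that it equals $2$. Adaptive submodularity (Golovin and Krause 2011) allows dependence, but it fails here because a failure can raise other marginal values.

The closest results are those of Tang (2019) and Fujii and Sakaue (2019), who bound the gap by parameters of the instance. Tang's bound for prefix-closed constraints cannot be constant on our distributions, by Section 6.3. The *yield* defined below is the reciprocal of Fujii and Sakaue's adaptive submodularity ratio, taken at the empty history for one particular additive objective. Our main task is to determine its worst case.

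Our notion of negative dependence is due to Hu (2000). Qiu and Singla (2022) study it as *submodular dominance*. In their application to probing, the selected set is negatively dependent and the outcomes remain independent. Negatively dependent outcomes were studied in optimal stopping by Rinott and Samuel-Cahn (1987).

Our passage from additive to submodular objectives follows Calinescu et al. (2011) and Asadpour and Nazerzadeh (2016), and our coverage instance adapts the latter's example. Lemma 3 uses the classical moment argument for branching random walks (Kahane and Peyrière 1976, Biggins 1992). Arias-Castro et al. (2008) study a related problem of detecting a path in a tree. The number $\Gamma(R)/e$ is the ratio of Specht (1960).

### Organization

Section 2 gives the model, and Section 3 determines the gap. Section 4 presents the algorithm. Section 5 treats sampling without replacement, and Section 6 examines the assumptions. Three proofs are deferred to the appendix.

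## 2. Model

Let $f:\mathbb R_+^n\to\mathbb R_+$ be nondecreasing and satisfy $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ act coordinatewise. Applying this to $x\vee w$ and $y$, and using monotonicity, gives
$$f(y\vee w)-f(y)\le f(x\vee w)-f(x)\qquad\text{whenever }x\le y.\tag{1}$$
We call $f$ *additive* if it is linear.

Element $j$ has outcome $X_j=\xi_jY_j$. The *success indicator* $\xi_j\in\{0,1\}$ has mean $p_j>0$. The *magnitudes* $Y_j\ge0$ are independent of each other and of $\xi$, and $\mathbf E f(Y)<\infty$. We identify binary vectors with sets.

**Definition 1 (Negative Dependence).** A random set $U$ is *negatively dependent* if $\mathbf E g(U)\ge\mathbf E g(\tilde U)$ for every submodular set function $g$, where $\tilde U$ has the same marginals and independent coordinates.

Every negatively associated distribution has this property (Christofides and Vaggelatou 2004). Examples include sampling without replacement and mutually exclusive events (Joag-Dev and Proschan 1983), and all strongly Rayleigh measures (Borcea et al. 2009).

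**Definition 2 (Instance).** An instance consists of $f$, the outcomes, a matroid $\mathcal M$, and a partition of the elements into blocks, such that:

1. the vectors $\xi_B$ of different blocks $B$ are independent, and each is negatively dependent;
2. exchanging two elements of a block is an automorphism of $\mathcal M$.

Its *spread* is the largest ratio $p_i/p_j$ within a block.

A policy picks distinct elements one at a time and observes $(\xi_j,X_j)$ after picking $j$. The picked set must be independent in $\mathcal M$. The value of a policy $\pi$ is $\mathbf E f(\Theta^\pi)$, where $\Theta^\pi_j=X_j$ if $j$ is picked and $0$ otherwise.

Let $F(S)$ be the value of picking a fixed set $S$. Let $\mathrm{OPT}_{\rm A}$ and $\mathrm{OPT}_{\rm NA}$ be the optimal adaptive and non-adaptive values. The adaptivity gap of a class of instances is the supremum of $\mathrm{OPT}_{\rm A}/\mathrm{OPT}_{\rm NA}$ over that class.

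**Definition 3 (Yield).** A *search* of a block $B$ is a deterministic decision tree that reads some coordinates of $\xi_B$. If it reads the set $T$ and finds the successes $W\subseteq T$, its *reward* is $\sum_{j\in W}1/p_j$. The *yield* of $B$ is the maximum, over nonempty searches, of the expected reward divided by $\mathbf E|T|$.

Reading a fixed set gives ratio $1$, so every yield is at least $1$.

**Example.** Suppose exactly one of $N$ elements succeeds, chosen uniformly. Reading until the success is found earns reward $N$ in $(N+1)/2$ expected steps. The yield is therefore at least $2N/(N+1)$. $\square$

We write $h(q)=-q\ln q-(1-q)\ln(1-q)$. Distances between distributions are total variation distances.

## 3. The Adaptivity Gap under Negative Dependence

**Theorem 1 (Adaptivity Gap).** For every $R\ge1$, the adaptivity gap of instances with spread at most $R$ is
$$\frac1{1-e^{-1/\Gamma(R)}}.$$
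For additive objectives it is $\Gamma(R)$. Both lower bounds hold with a cardinality constraint and unit magnitudes, and the first holds for coverage functions.

We first construct the extremal instances and then prove the upper bounds.

### 3.1 A Tight Example: A Path Hidden in a Tree

The following lemma, proved in the appendix, reduces the construction to a single block.

**Lemma 1 (From Yield to Gap).** Suppose a block has yield at least $c>0$, and all its success probabilities are at most $\bar p<1$. Consider instances made of independent copies of this block, with unit magnitudes and a cardinality constraint. Their adaptivity gap is at least $c$ for additive objectives, and at least $1/(1-e^{-1/(c(1-\bar p))})$ for coverage functions.

Replacing the union and intersection of two sets by the sets themselves never lowers the total value of a submodular function. We use this standard uncrossing operation to obtain exact negative dependence from an approximate condition.

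**Lemma 2 (Uncrossing).** Let $P_0$ be a product distribution with full support on the subsets of a finite set. Let $(U,U^*)$ be a pair of random sets with $U\sim P_0$. Suppose that the laws of
$$U^+=U\cup U^*\qquad\text{and}\qquad U^-=U\cap U^*$$
are both within distance $\epsilon$ of $P_0$. Then, for every integer $I\ge1$, some negatively dependent distribution with the marginals of $P_0$ is within distance $2^{-I}+2I\epsilon$ of the law of $U^*$.

*Proof.* Let $\Lambda^\pm$ be the density of $U^\pm$ with respect to $P_0$, and put $\alpha^\pm=1/\max\{1,\Lambda^\pm\}$. Starting from $\rho_0\equiv1$, define
$$\omega_i=(\alpha^+\rho_i)(U^+)\cdot(\alpha^-\rho_i)(U^-),\qquad \rho_{i+1}(A)=\mathbf E[\omega_i\mid U=A].$$
These quantities lie in $[0,1]$. For a random set $Q$, let $\mu_i[Q]$ be the measure giving $A$ the mass $\mathbf E[\omega_i\mathbf 1\{Q=A\}]$. Then
$$\mu_i[U]=\rho_{i+1}P_0,\qquad \mu_i[U^\pm]\le\alpha^\pm\Lambda^\pm\rho_iP_0\le\rho_iP_0.\tag{2}$$
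Define
$$P=P_0+\sum_{i=0}^{I-1}2^{-i-1}\Big(\mu_i[U^*]+\mu_i[U]-\mu_i[U^+]-\mu_i[U^-]\Big).$$
Each bracket has total mass zero. Substituting (2) and telescoping gives
$$P\ge\nu:=\sum_{i=0}^{I-1}2^{-i-1}\mu_i[U^*],$$
so $P$ is a probability distribution.

The integral of a set function $g$ against the $i$th bracket is
$$\mathbf E\big[\omega_i\big(g(U^*)+g(U)-g(U^+)-g(U^-)\big)\big].$$
This is zero if $g$ is modular and nonnegative if $g$ is submodular. Hence $P$ has the marginals of $P_0$ and is negatively dependent.

Let $\epsilon_i=1-\mathbf E\rho_i(U)$, so that $\epsilon_0=0$ and $\mathbf E\omega_i=1-\epsilon_{i+1}$. Each of the two factors of $\omega_i$ has mean
$$\mathbf E_{P_0}\big[\min\{1,\Lambda^\pm\}\rho_i\big]\ge1-\epsilon-\epsilon_i.$$
Therefore $\epsilon_{i+1}\le2\epsilon+2\epsilon_i$, which gives $\epsilon_{i+1}\le(2^{i+2}-2)\epsilon$. The mass of $\nu$ is thus at least $1-2^{-I}-2I\epsilon$. Both $P$ and the law of $U^*$ are at least $\nu$ pointwise, and the distance bound follows. $\square$

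Now fix numbers $a_1,\dots,a_d$ and $q$ such that
$$0<a_t<q<1\ \text{ for all }t,\qquad \frac{h(q)}q>\frac1d\sum_{t=1}^d\ln\frac1{a_t}.\tag{3}$$
Extend $(a_t)$ with period $d$, and let $N$ be large. The elements of our block are the binary strings of length less than $Nd$. A string $v$ of length $t-1$ lies on *level* $t$ and has $p_v=a_t$. Let $P_0$ be the product distribution with these marginals.

The *walk* is the following search. It starts at the empty string. After reading $v$, it moves to $v1$ if $v$ succeeds and to $v0$ otherwise. It reads $Nd$ elements in total.

Draw $U\sim P_0$ and, independently, $\tau$ uniformly from $\{0,\dots,m-1\}$, where $m=\lfloor\sqrt N\rfloor$. Follow the walk on $U$ for $\tau d$ steps. At each later step, overwrite the current coordinate with a fresh Bernoulli$(q)$ bit and move according to that bit. Call the resulting set $U^*$.

The walk on $U^*$ finds successes at rate $q$ after its first $\tau d$ steps. Nevertheless, neither the insertions alone nor the deletions alone can be detected. The proof is in the appendix.

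**Lemma 3 (Hidden Path).** Under (3), the distances of the laws of $U\cup U^*$ and $U\cap U^*$ from $P_0$ tend to zero as $N\to\infty$.

**Lemma 4 (Blocks of High Yield).** Under (3), for every $\epsilon>0$ there is a negatively dependent block, with success probabilities in $\{a_1,\dots,a_d\}$, whose yield is at least $\frac qd\sum_{t=1}^d1/a_t-\epsilon$.

*Proof.* On $U^*$, the walk has expected reward at least $(N-m)q\sum_{t=1}^d1/a_t$. Its reward divided by $Nd$ is always at most $1/\min_ta_t$. By Lemmas 2 and 3, with $I$ growing slowly enough, there is a negatively dependent distribution with the required marginals at distance $o(1)$ from the law of $U^*$. Passing to it changes the expected reward per step by $o(1)$. $\square$

### 3.2 Bounds on Non-Adaptive Policies

Let $\tilde F(S)$ be the value of $S$ when the success indicators are made independent, with unchanged marginals. This set function is monotone and submodular, as it is an average of such functions.

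**Lemma 5 (Ignoring the Dependence).** For every $S$, we have $F(S)\ge\tilde F(S)$.

*Proof.* Fix the magnitudes and the indicators outside a block $B$. The realized value of $S$ is then a submodular function of $\xi_B$. Apply Definition 1 to one block at a time. $\square$

For $u\in[0,1]^n$, define the multilinear extension $\tilde F(u)=\mathbf E\tilde F(Q_u)$, where $Q_u$ contains each $j$ independently with probability $u_j$. Let $\mathcal P$ be the convex hull of the independent sets of $\mathcal M$.

We use randomized pipage rounding (Calinescu et al. 2011). Given $u\in\mathcal P$, it returns in polynomial time an independent set $S$ with $\mathbf E\tilde F(S)\ge\tilde F(u)$. Together with Lemma 5, this gives
$$\mathrm{OPT}_{\rm NA}\ge\tilde F(u)\qquad\text{for all }u\in\mathcal P.\tag{4}$$
The symmetry of $\mathcal M$ lets us move fractional mass within a block, as shown in the appendix.

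**Lemma 6 (Redistribution).** Let $y\in\mathcal P$ and $z\in[0,1]^n$. If $\sum_{j\in B}z_j\le\sum_{j\in B}y_j$ for every block $B$, then $z\in\mathcal P$.

### 3.3 Bounds on Adaptive Policies

The definition of $\sigma$ gives $e^{R\sigma}=Re^\sigma$. Since $e^s/s$ is convex for $s>0$,
$$e^s/s\le\Gamma(R)\quad\text{for }s\in[\sigma,R\sigma],\quad\text{with equality at both endpoints}.\tag{5}$$

**Lemma 7 (Upper Bound on the Yield).** A negatively dependent block with spread at most $R$ has yield at most $\Gamma(R)$.

*Proof.* Fix a search. Let $j_t$ be the $t$th element it reads, and let $q_t$ be the success probability of $j_t$ given the earlier observations. Sums over $t$ run until the search stops. By the chain rule, the entropy of the leaf reached is $H=\mathbf E\sum_th(q_t)$.

For every fixed set $W$, the function $A\mapsto-\mathbf 1\{W\subseteq A\}$ is submodular. Hence a leaf whose set of successes is $W$ has probability at most $\prod_{j\in W}p_j$. It follows that
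$$H\ge\mathbf E\sum_{j\in W}\ln\frac1{p_j}=\mathbf E\sum_tq_t\ln\frac1{p_{j_t}}.\tag{6}$$

Put $\lambda_t=q_t/p_{j_t}$ and $s_t=\sigma p_{\max}/p_{j_t}\in[\sigma,R\sigma]$, where $p_{\max}$ is the largest probability in the block. Substitute $h(q)\le q\ln(e/q)$ in (6) and divide by $\sigma p_{\max}$. We obtain
$$\mathbf E\sum_t\frac{\lambda_t(1-\ln\lambda_t)}{s_t}\ge0.$$
The expected reward equals $\mathbf E\sum_t\lambda_t$. Adding the last inequality, and using $\max_{\lambda\ge0}\lambda(1+s-\ln\lambda)=e^s$ and (5), gives
$$\mathbf E\sum_t\lambda_t\le\mathbf E\sum_t\frac{\lambda_t(1+s_t-\ln\lambda_t)}{s_t}\le\mathbf E\sum_t\frac{e^{s_t}}{s_t}\le\Gamma(R)\,\mathbf E|T|.\qquad\square$$

In the independent model, a non-adaptive policy can imitate the probabilities with which elements are picked. Here an adaptive policy may pick some elements only for information. We therefore imitate the probabilities of *successful* picks.

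**Lemma 8 (An Improving Direction).** Suppose every block has yield at most $\gamma$. Let $\pi$ be a feasible policy of value $V$, and define
$$\beta_j=\Pr[\pi\text{ picks }j\text{ and }\xi_j=1],\qquad z_j=\frac{\beta_j}{\gamma p_j}.$$
Then $z\in\mathcal P$, and for every $u\in[0,1]^n$,
$$z\cdot\nabla\tilde F(u)\ge\frac{V-\tilde F(u)}\gamma.\tag{7}$$

*Proof.* Let $y_j$ be the probability that $\pi$ picks $j$, so that $y\in\mathcal P$. Fix a block $B$, and condition on the magnitudes, the other blocks and the policy's random choices. This leaves the law of $\xi_B$ unchanged, and the picks in $B$ now form a search. Averaging the bound on its reward gives
$$\sum_{j\in B}\beta_j/p_j\le\gamma\sum_{j\in B}y_j.$$
Also $z_j\le1$, because $\beta_j\le p_j$ and $\gamma\ge1$. Lemma 6 shows that $z\in\mathcal P$.

Let $\Theta$ be the outcome vector of $Q_u$ in the independent model, drawn independently of the run of $\pi$. Let $W$ be the set of successful picks of $\pi$, and let $e_j$ be the $j$th unit vector. Monotonicity and (1) give
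$$f(\Theta^\pi)\le f(\Theta)+\sum_{j\in W}\big(f(\Theta\vee Y_je_j)-f(\Theta)\big).$$
The event $j\in W$ is independent of $(Y_j,\Theta)$. Hence
$$V\le\tilde F(u)+\sum_j\beta_j\Delta_j,\qquad\text{where }\Delta_j=\mathbf E[f(\Theta\vee Y_je_j)-f(\Theta)].$$
Let $\Theta^{-j}$ be $\Theta$ with coordinate $j$ set to zero. By (1),
$$\partial_j\tilde F(u)=p_j\,\mathbf E[f(\Theta^{-j}\vee Y_je_j)-f(\Theta^{-j})]\ge p_j\Delta_j.$$
Substituting $\beta_j=\gamma z_jp_j$ proves (7). $\square$

### 3.4 Proof of Theorem 1

*Upper bounds.* Suppose every block has yield at most $\gamma$, and take $\pi$, $V$ and $z$ as in Lemma 8. By (7), the function $\phi(t)=\tilde F(tz)$ satisfies $\phi'\ge(V-\phi)/\gamma$ on $[0,1]$. Since $\phi(0)\ge0$, we get $\tilde F(z)\ge(1-e^{-1/\gamma})V$.

If $f(x)=\sum_jw_jx_j$, then $\tilde F(z)=\sum_jz_jp_jw_j\mathbf EY_j=V/\gamma$. By (4), therefore,
$$\frac{\mathrm{OPT}_{\rm A}}{\mathrm{OPT}_{\rm NA}}\le\frac1{1-e^{-1/\gamma}},\qquad\text{and}\qquad\frac{\mathrm{OPT}_{\rm A}}{\mathrm{OPT}_{\rm NA}}\le\gamma\ \text{ for additive }f.\tag{8}$$
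Lemma 7 allows us to take $\gamma=\Gamma(R)$.

*Lower bounds.* Write $\Gamma=\Gamma(R)$ and fix $c\in(1/\sigma,\Gamma)$. Choose $d$ and $s_1,\dots,s_d\in\{\sigma,R\sigma\}$ whose average $\bar s$ satisfies
$$1\le\bar s<1+\ln(\Gamma/c).$$
This is immediate for $R=1$, and it is possible for $R>1$ because $\sigma<1<R\sigma$.

For small $\delta>0$, put $a_t=\delta/s_t$ and $q=c\delta$. Then $0<a_t<q<1$. By (5), $\ln s_t=s_t-\ln\Gamma$. Since $h(q)/q=1-\ln q+O(q)$,
$$\frac{h(q)}q-\frac1d\sum_{t=1}^d\ln\frac1{a_t}=1+\ln(\Gamma/c)-\bar s+O(\delta),$$
which is positive for small $\delta$. Thus (3) holds.

Lemma 4 now gives a block with spread at most $R$, success probabilities at most $\delta/\sigma$, and yield at least $c\bar s-\epsilon\ge c-\epsilon$. Apply Lemma 1, let $\epsilon,\delta\to0$, and then let $c\to\Gamma$. $\square$

## 4. A Polynomial-Time Non-Adaptive Policy

We assume oracles for $\tilde F$ and for independence in $\mathcal M$.

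**Theorem 2 (Polynomial-Time Policy).** For every $\epsilon>0$, a randomized algorithm running in time polynomial in $n$ and $1/\epsilon$ returns an independent set $S$ with
$$\mathbf EF(S)\ge(1-e^{-1/\gamma}-\epsilon)\,\mathrm{OPT}_{\rm A},$$
where $\gamma\le\Gamma(R)$ is the largest yield of a block. The algorithm need not know the blocks or $\gamma$.

The algorithm is the continuous greedy method of Calinescu et al. (2011), applied to $\tilde F$.

1. Delete the loops of $\mathcal M$. Set $K=\lceil2n^2/\epsilon\rceil$ and $u=0$.
2. Estimate each $\partial_j\tilde F(u)$ by averaging $K^2$ samples of $\tilde F(Q_u\cup\{j\})-\tilde F(Q_u\setminus\{j\})$.
3. Find a basis $J$ of maximum estimated weight, and add $\mathbf 1_J/K$ to $u$.
4. After performing steps 2 and 3 a total of $K$ times, apply pipage rounding to $u$.

*Proof.* Put $V=\mathrm{OPT}_{\rm A}$. Singletons are feasible and have the same value under $F$ and $\tilde F$. Hence every sample lies in $[0,V]$, and every second partial derivative of $\tilde F$ lies in $[-V,0]$. Each estimate has expected absolute error at most $V/K$.

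The true weight of $J$ falls short of $\max_{z\in\mathcal P}z\cdot\nabla\tilde F(u)$ by at most the sum of the absolute errors. By Lemma 8, this maximum is at least $(V-\tilde F(u))/\gamma$. By Taylor's formula, the expected gain of an iteration starting at $u$ is at least
$$\frac{V-\tilde F(u)}{\gamma K}-\frac{nV}{K^2}-\frac{n^2V}{2K^2}.$$
After $K$ iterations, $u\in\mathcal P$ and
$$V-\mathbf E\tilde F(u)\le\Big(1-\frac1{\gamma K}\Big)^KV+\frac{2n^2V}K\le(e^{-1/\gamma}+\epsilon)V.$$
Rounding and Lemma 5 complete the proof. $\square$

For additive objectives, a maximum-weight basis is already an optimal non-adaptive policy.

## 5. Sampling without Replacement

Call a block a *lot* if its successes form a uniformly random subset of a fixed size.

**Theorem 3 (Lots).** When every block is a lot, the adaptivity gap is $1/(1-e^{-1/2})$. For additive objectives it is $2$.

*Proof.* The lower bounds follow from Lemma 1 and the example in Section 2, with $N\to\infty$. By (8), it remains to show that a lot has yield at most $2$.

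Let $p$ be the success probability in the lot. Suppose a search has $b\ge1$ unread elements left, of which $r$ are successes. Put $D=r-pb$. The next element succeeds with probability $q=r/b$. The new value $D'$ is $D+p-1$ after a success and $D+p$ after a failure. Writing $x_+=\max\{x,0\}$, we claim that
$$q+\mathbf E D'_+-D_+\le2p.\tag{9}$$

If $D\le0$, then $q\le p$ and $D'_+\le p$, so (9) holds.

If $D>0$, then $r\ge1$, so $q-p=D/b\le Dq$. Consequently $\mathbf E(-D')_+\le q(1-D)_+\le p$. Since $\mathbf ED'=D+p-q$ and $D'_+=D'+(-D')_+$, inequality (9) follows.

Initially $D=0$. Summing (9) over the steps of the search gives $\mathbf E|W|\le2p\,\mathbf E|T|$, as required. $\square$

## 6. Discussions

### 6.1 A Fixed Success Probability

The constant $e$ arises when successes are rare. For additive objectives, the same method determines the gap at every success probability.

**Proposition 1.** If all success probabilities equal $p\in(0,1)$, the adaptivity gap for additive objectives is $q^*/p$, where $q^*\in(p,1)$ solves $h(q^*)=q^*\ln(1/p)$.

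*Proof.* The function $h(q)/q$ is strictly decreasing, exceeds $\ln(1/p)$ at $p$, and vanishes at $1$. Thus $q^*$ exists and is unique.

For a search, let $\bar q=\mathbf E|W|/\mathbf E|T|$. Inequality (6) and the concavity of $h$ give $h(\bar q)\ge\bar q\ln(1/p)$, so $\bar q\le q^*$. The upper bound follows from (8). For the lower bound, use Lemmas 4 and 1 with $d=1$, $a_1=p$ and $q\uparrow q^*$. $\square$

For negatively dependent fair coins, this gap is about $1.546$.

### 6.2 Large Adaptivity Gap under Positive Dependence

Take $k$ independent blocks of size $k$, in each of which all elements succeed together with probability $p$ and otherwise all fail. The objective counts successes, and $k$ picks are allowed. Non-adaptive policies earn at most $pk$.

An adaptive policy tests one element per block until it finds a success, and then stays in that block. It earns at least $k-1/p$. The ratio tends to $1/p$, so equal probabilities alone do not bound the gap.

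### 6.3 Large Adaptivity Gap without the Symmetry Assumption

Take many lots of size $N$, each with one success. Mark one element in each lot. The objective counts marked successes, and the matroid allows one marked element and any number of unmarked ones. Non-adaptive policies earn at most $1/N$.

An adaptive policy reads all the unmarked elements. With probability tending to one, it finds a lot in which they all failed, and it picks that lot's marked element. The ratio tends to $N$.

### 6.4 Large Adaptivity Gap for General Real-Valued Outcomes

Consider a block with exactly one success, where $p_0=1-1/N$ and $p_1=\dots=p_N=1/N^2$. Read element $0$, and read all the others if it fails. The expected number of reads is $2$ and the expected reward is $N+1$. By Lemma 1, the gap is at least $(N+1)/2$.

Now take independent variables $Z_j$, uniform on $(0,1)$. Let $X_j=(1-p_j)Z_j$ if $\xi_j=0$, and $X_j=1-p_j+p_jZ_j$ otherwise. These outcomes are uniform on $(0,1)$. They are negatively associated, being increasing functions of the disjoint pairs $(\xi_j,Z_j)$.

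The objective $\sum_j\mathbf 1\{x_j>1-p_j\}/p_j$ reproduces the same gap. Hence Theorem 1 does not extend to arbitrary negatively associated real outcomes, even when they are identically distributed.

## 7. Concluding Remarks

Negative dependence increases the worst-case value of adaptivity by an amount that depends only on the spread of the success probabilities. A non-adaptive policy designed for independent outcomes remains optimal in the worst case.

Theorem 1 is exact for the class in Definition 1. We have not determined the gap for the smaller classes of negatively associated or strongly Rayleigh distributions. With equal probabilities, their gaps lie between the second and third rows of Table 1.

## Appendix: Proofs

**Proof of Lemma 1.** Fix a search with $k_0$ expected reads and expected reward at least $ck_0$. For large $K$, put
$$L=cKk_0,\qquad k=\lceil Kk_0+K^{2/3}\rceil.$$
By Chebyshev's inequality, with probability $1-o(1)$, $K$ independent runs of the search make at most $k$ reads and earn at least $L-K^{2/3}$. Both instances below allow $k$ picks, and our policies stop if this budget is exhausted.

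For the additive instance, take $K$ copies of the block and $f(x)=\sum_jx_j/p_j$. Then $\mathrm{OPT}_{\rm NA}\le k$ and $\mathrm{OPT}_{\rm A}\ge(1-o(1))L$. Since $L/k\to c$, the first claim follows.

For the coverage instance, a successful element $j$ covers a set $C_j\subseteq[0,L]$ of measure $1/p_j$. The objective is the measure of $\bigcup_{j:x_j\ge1}C_j$. Let $D=\sum_j1/p_j$, summed over one block.

We define the blocks recursively, together with a policy of at most $K$ stages. Consider each possible history of fewer than $K$ completed stages that leaves measure at least $D$ uncovered. For this history, create a new independent block whose sets $C_j$ are pairwise disjoint and lie in the uncovered region. On reaching this history, the policy runs the search on that block. There are finitely many histories, so the instance is finite.

In each stage, the newly covered measure equals the reward of the search. With probability $1-o(1)$, the policy therefore covers at least $L-\max\{D,K^{2/3}\}$. Hence $\mathrm{OPT}_{\rm A}\ge(1-o(1))L$.

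Now fix $S$ with $|S|\le k$, and put $\lambda(x)=\sum_{j\in S:\,x\in C_j}p_j$. Then $\int_0^L\lambda(x)\,dx=|S|\le k$. The sets containing a point $x$ belong to different blocks, so $x$ remains uncovered with probability
$$\prod_{j\in S:\,x\in C_j}(1-p_j)\ge e^{-\lambda(x)/(1-\bar p)}.$$
By Jensen's inequality, $F(S)\le L\big(1-e^{-k/(L(1-\bar p))}\big)$. Let $K\to\infty$. $\square$

**Proof of Lemma 3.** We treat both sets together. For a configuration $A$, define weights as follows:

| Set | $w(v,1)$ | $w(v,0)$ |
|---|---|---|
| $U\cup U^*$ | $q\,\mathbf 1\{v\in A\}/p_v$ | $1-q$ |
| $U\cap U^*$ | $q$ | $(1-q)\,\mathbf 1\{v\notin A\}/(1-p_v)$ |

For a string $v$ whose length is a multiple of $d$, put
$$M_\ell(v)=\sum_{b\in\{0,1\}^{\ell d}}\Pi_b,\qquad \Pi_b=\prod_{t=1}^{\ell d}w(vb_1\cdots b_{t-1},b_t).$$
Let $v_i$ be the string reached by the walk on $A$ after $id$ steps.

Condition on $\tau$, the first $\tau d$ levels and the fresh bits. Then $U\cup U^*$ is a product sample in which the path coordinates with bit $1$ are forced to one. Likewise, $U\cap U^*$ has the path coordinates with bit $0$ forced to zero. Averaging over the bits and over $\tau$ shows that the density with respect to $P_0$ is
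$$\Lambda(A)=\frac1m\sum_{i=0}^{m-1}M_{N-i}(v_i).$$
From now on, expectations are over $A\sim P_0$. We must show that $\mathbf E|\Lambda-1|\to0$.

For $\theta\ge1$, independence along each path gives $\sum_b\mathbf E\Pi_b^\theta=\kappa(\theta)^\ell$. In the two cases, respectively,
$$\kappa(\theta)=\prod_{t=1}^d\big(q^\theta a_t^{1-\theta}+(1-q)^\theta\big),\qquad \kappa(\theta)=\prod_{t=1}^d\big(q^\theta+(1-q)^\theta(1-a_t)^{1-\theta}\big).$$
In both cases $\kappa(1)=1$, so $\mathbf EM_\ell(v)=1$. In the first case,
$$\kappa'(1)=\sum_{t=1}^d\big(q\ln(1/a_t)-h(q)\big)<0$$
by (3). In the second case, $\kappa(\theta)<1$ for every $\theta>1$, because $a_t<q<1$. We may thus fix $\theta\in(1,2]$ with $\kappa:=\kappa(\theta)<1$.

We use the inequality of von Bahr and Esseen (1965): independent mean-zero variables satisfy $\mathbf E|\sum_iD_i|^\theta\le2\sum_i\mathbf E|D_i|^\theta$ for $1\le\theta\le2$. Observe that
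$$M_{\ell+1}(v)-M_\ell(v)=\sum_{b\in\{0,1\}^{\ell d}}\Pi_b\,\big(M_1(vb)-1\big).$$
The variables $M_1(vb)-1$ are bounded, identically distributed and of mean zero. They are independent of each other and of all the $\Pi_b$. Conditioning on the $\Pi_b$, we obtain
$$\mathbf E|M_{\ell+1}(v)-M_\ell(v)|^\theta\le C\kappa^\ell,$$
where $C$ does not depend on $\ell$ or $N$.

The string $v_i$ depends only on the first $id$ levels, so this bound also holds at $v=v_i$. For fixed $\ell$, all $i<m$ and all large $N$, it follows that
$$\mathbf E|M_{N-i}(v_i)-M_\ell(v_i)|\le\eta_\ell:=\sum_{r\ge\ell}(C\kappa^r)^{1/\theta}.$$

The variable $M_\ell(v_i)$ is bounded by a constant $C_\ell$. It has mean one given the first $id$ levels, and it is determined by the first $(i+\ell)d$ levels. Hence two such variables are uncorrelated when their indices differ by at least $\ell$. Their average over $i<m$ has variance at most $2\ell C_\ell^2/m$. Therefore
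$$\mathbf E|\Lambda-1|\le\eta_\ell+C_\ell\sqrt{2\ell/m}.$$
Let $N\to\infty$ and then $\ell\to\infty$. $\square$

**Proof of Lemma 6.** Let $r$ be the rank function, and write $z(S)=\sum_{j\in S}z_j$. By Edmonds (1970), a nonnegative vector $z$ lies in $\mathcal P$ if and only if $z(S)\le r(S)$ for all $S$.

Suppose $S$ contains some but not all elements of a block $B$. There are two cases.

- Some $i\in S\cap B$ is spanned by $S\setminus\{i\}$. By symmetry, so is every $j\in B\setminus S$. Adding $B$ to $S$ then leaves the rank unchanged.
- Every element of $S\cap B$ belongs to every basis of $S$. Removing $B$ from $S$ then lowers the rank by $|S\cap B|\ge z(S\cap B)$.

In either case, the change does not decrease $z(S)-r(S)$. It therefore suffices to check unions of blocks, and for these $z(S)\le y(S)\le r(S)$. $\square$
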